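\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\kdp}{k_{\mathrm{dp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\DDIR}{\texttt{DDIR}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\title{On a sharp condition for the convergence of denoiser driven\\ iterative regularization with early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

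\begin{abstract}
Denoiser driven iterative regularization (\DDIR) adds a weighted denoising residual to the Landweber iteration and stops by the discrepancy principle. Bajpai, Giri, Jahn and Jha proved its convergence when the denoiser $D$ is a contraction and the unknown solution is its fixed point. We remove both hypotheses without changing the algorithm. For nonlinear problems under the tangential cone condition, we prove that the reconstructions approach the solution set in norm whenever $I-D$ satisfies Browder's condition $(S)_+$ and the iterates stay in the ball where the assumptions hold. We give two criteria that guarantee the latter. The denoiser need not be continuous, its residual need not be monotone, and its weights need not be summable. The condition holds for every locally bounded denoiser in finite dimensions, for compact perturbations of contractions, and for total variation denoising on $L^2$ of a planar domain. It is also sharp: among nonexpansive denoisers with a growth bound, $(S)_+$ is equivalent to convergence that persists under small constant biases of the denoiser. Finally, we identify the solutions selected by a nonexpansive denoiser and prove order-optimal rates for linear problems with smoothing denoisers.
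\end{abstract}

\section{Introduction}
Tomography, deblurring and many other imaging tasks ask for an unknown $u^\dagger$ given indirect data
\begin{equation}\label{eq:model}
v^\delta=\G(u^\dagger)+\eta,\qquad \|\eta\|\le\delta .
\end{equation}
Here $\G:\operatorname{dom}(\G)\subseteq U\to V$ acts between real Hilbert spaces and may be nonlinear, the noise level $\delta>0$ is known, and $v:=\G(u^\dagger)$ is the exact data. Solutions of $\G(u)=v$ usually depend discontinuously on the data. One therefore asks of a reconstruction method that its output approach a solution as $\delta\to0$ \cite{EHN}.

Denoisers are a convenient way to supply prior information to such a method. Plug-and-play (PnP) algorithms \cite{VBW} put a denoiser $D:U\to U$ in the place of a proximal map. Regularization by denoising (RED) \cite{REM,RS} puts the residual $u-D(u)$ in the place of the gradient of a penalty. For linear problems, convergence of PnP fixed points as $\delta\to0$ was studied for families of contractions in \cite{EH} and for linear denoisers in \cite{HMSS}. Obmann and Haltmeier \cite{OH} treated equilibrium equations of RED type, again for linear problems and with an \emph{a priori} parameter choice. They obtained weak convergence for coercive, weakly continuous residuals, and norm convergence when $D$ is also a contraction. Wider classes of denoisers are allowed in \cite{CEM,ZDZZW}, where the reconstruction is sought in the fixed point set of $D$ and the data are held fixed.

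Bajpai, Giri, Jahn and Jha \cite{BGJJ} recently proposed the iteration
\begin{equation}\label{eq:DDIR}
u_{k+1}^\delta=u_k^\delta-\mu_k^\delta\,\G'(u_k^\delta)^*\big(\G(u_k^\delta)-v^\delta\big)-\lambda_k^\delta\big(u_k^\delta-D_{h_k}(u_k^\delta)\big),\qquad u_0^\delta=u_0,
\end{equation}
with $D_h=hD+(1-h)I$, a schedule $h_k\to0$, and adaptive parameters $\mu_k^\delta,\lambda_k^\delta$. It is stopped at
\begin{equation}\label{eq:dp}
\kdp:=\min\{k\ge0:\ \|\G(u_k^\delta)-v^\delta\|\le\tau\delta\},
\end{equation}
and the resulting method is called \DDIR. Their main result \cite[Theorem 4.7]{BGJJ} gives $u^\delta_{\kdp}\to u^\dagger$ under the tangential cone condition, provided that $D$ is a contraction and every solution of $\G(u)=v$ is a fixed point of $D$. A contraction has exactly one fixed point. For a given denoiser the theorem therefore applies to a single image, which can be computed by iterating $D$ without any data. For the scaled total variation (TV) denoiser used in \cite{BGJJ}, this image is zero. The experiments reported there suggest that the method works far more widely.

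The usual way to handle a prior term that does not vanish at the solution is to make it a summable perturbation of the Landweber iteration \cite{HNS}. The weights are either assumed summable \cite{Sch,AS,GH} or tied to the squared residual \cite{ABOS,BMG}. For instance, Gibali and Haltmeier \cite{GH} allow arbitrary bounded continuous perturbations with summable weights in the linear case, and list the discrepancy principle, nonlinear problems and rates as open questions. Summability is not available for \DDIR, whose standard schedule is $h_k=1/(k+1)$. Non-summable weights are classical in viscosity and hybrid steepest descent methods \cite{Mou,Yam}, but strong convergence there comes from contractivity or strong monotonicity.

We show that the property which governs the convergence of \DDIR\ is a compactness property of $I-D$, known in nonlinear analysis as condition $(S)_+$ \cite{Bro}.
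\begin{itemize}
\item \emph{Sufficiency} (Theorem~\ref{thm:main}). Under $(S)_+$, and if the iterates stay in the ball where the assumptions hold, the reconstructions approach the solution set in norm for every schedule $h_k\to0$. No solution has to be a fixed point of $D$. The iterates do stay in the ball if $D$ maps it into itself and an explicit step-size bound holds, or if the solution is unique and the weights are small. This contains \cite[Theorem 4.7]{BGJJ}.
\item \emph{Necessity} (Theorem~\ref{thm:iff}). If a nonexpansive denoiser with a growth bound violates $(S)_+$, an arbitrarily small constant bias makes \DDIR\ fail on an injective compact linear problem.
\item \emph{Limit and rate} (Theorem~\ref{thm:select}, Proposition~\ref{prop:rate}). If $D$ is nonexpansive and the accumulated weight diverges, the limits solve a variational inequality determined by $D$. For linear problems and smoothing denoisers the error has optimal order.
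\end{itemize}
The main difficulty is that the error no longer decreases monotonically and the iterates need not have a limit. We prove instead that all iterates, over a sequence of noise levels, form a relatively compact set.

Section~\ref{sec:prelim} collects the assumptions and examples. Section~\ref{sec:method} describes the method and proves that it terminates. Section~\ref{sec:conv} contains the convergence analysis, Section~\ref{sec:sharp} proves necessity, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and assumptions}\label{sec:prelim}
We write $\wto$ for weak convergence and $P_C$ for the metric projection onto a closed convex set $C$. Fix $\wp>0$ and put
\[
\B:=\{u\in U:\|u-u^\dagger\|\le\wp\},\qquad S:=\{w\in\B:\G(w)=v\}.
\]

\begin{assumption}\label{ass:G}
\begin{enumerate}
\item[(A1)] $u_0\in\B\subset\operatorname{dom}(\G)$.
\item[(A2)] $\G$ is continuously Fr\'echet differentiable on $\B$, with $\|\G'(u)\|\le B_\G$ there. For some $\zeta\in[0,1)$,
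\begin{equation}\label{eq:TCC}
\|\G(u)-\G(\bar u)-\G'(\bar u)(u-\bar u)\|\le\zeta\|\G(u)-\G(\bar u)\|,\qquad u,\bar u\in\B.
\end{equation}
\end{enumerate}
\end{assumption}
These conditions are imposed in \cite[Assumption 2.1]{BGJJ} on a ball containing $\B$. We recall a standard consequence.

\begin{lemma}\label{lem:S}
The set $S$ is closed and convex. If $x_n\in\B$, $x_n\wto x$ and $\G(x_n)\to v$, then $x\in S$.
\end{lemma}
\begin{proof}
By \eqref{eq:TCC}, $(1-\zeta)\|\G(u)-v\|\le\|\G'(u^\dagger)(u-u^\dagger)\|\le(1+\zeta)\|\G(u)-v\|$ on $\B$. Hence $S=\B\cap(u^\dagger+\ker\G'(u^\dagger))$. The second claim follows because $\B$ is weakly closed and $\G'(u^\dagger)$ is weakly continuous.
\end{proof}

\subsection{Assumptions and properties of the denoiser}
Throughout, $A:=I-D$ is the denoising residual. We often write $Au$ and $Du$, although these maps are nonlinear.

\begin{definition}[\cite{Bro}]
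The map $A$ satisfies \emph{condition $(S)_+$} on a closed convex set $C$ if, for all sequences in $C$,
\[
x_n\wto x\quad\text{and}\quad\limsup_{n\to\infty}\ip{Ax_n}{x_n-x}\le0\qquad\text{imply}\qquad x_n\to x .
\]
\end{definition}

\begin{assumption}\label{ass:D}
\begin{enumerate}
\item[(D1)] $M:=\sup_{u\in\B}\|Au\|<\infty$, and $D$ maps compact subsets of $\B$ to relatively compact sets.
\item[(D2)] $A$ satisfies $(S)_+$ on $\B$.
\end{enumerate}
\end{assumption}
Condition (D1) holds whenever $D$ is continuous and bounded on $\B$. Condition (D2) says that $D$ damps fine oscillations of fixed energy. Neither relates $D$ to the data or the solution, and both are preserved when a constant is added to $D$. We shall also use that, for nonexpansive $D$, expanding $\|Du-Dw\|^2\le\|u-w\|^2$ gives
\begin{equation}\label{eq:coco}
\|Au-Aw\|^2\le2\ip{Au-Aw}{u-w}.
\end{equation}

\begin{proposition}\label{prop:ex}
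Assumption~\ref{ass:D} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\dim U<\infty$ and $D$ is bounded on $\B$.
\item[(b)] $D=D_1+D_2$, where $D_2(\B)$ is relatively compact, $D_1$ is continuous and bounded on $\B$, and $\ip{D_1u-D_1w}{u-w}\le q\|u-w\|^2$ on $\B$ for some $q<1$.
\item[(c)] $U=L^2(\Omega)$ for a bounded Lipschitz domain $\Omega\subset\mathbb R^2$, and $D=\operatorname{prox}_{\omega\TV}$ with $\omega>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Case (a) is immediate, and so is (D1) in the other cases. Let $x_n\wto x$ with $\limsup\ip{Ax_n}{x_n-x}\le0$. In case (b),
\[
\ip{Ax_n}{x_n-x}\ge(1-q)\|x_n-x\|^2+\ip{x-D_1x-D_2x_n}{x_n-x}.
\]
The last term tends to zero, since its first argument stays in a compact set. Hence $x_n\to x$.

In case (c), \eqref{eq:coco} gives $Ax_n\to Ax$, so $y_n:=Dx_n\wto y:=Dx$. Since $Ax_n\in\omega\,\partial\!\TV(y_n)$ and $\TV$ is one-homogeneous,
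\[
\omega\TV(y_n)=\ip{Ax_n}{y_n}\to\ip{Ax}{y}=\omega\TV(y).
\]
The compact embedding of $BV(\Omega)$ in $L^1(\Omega)$ gives $y_n\to y$ in $L^1$. Such strict convergence is known to imply convergence in $L^2$ \cite{RiSh}. We include an argument based on standard facts from \cite{AFP}. Let $y^R$ denote the truncation of $y$ to $[-R,R]$. Then $y_n^R\to y^R$ in $L^2$. The coarea formula gives $\TV(y_n)=\TV(y_n^R)+\TV(y_n-y_n^R)$, and likewise for $y$. By lower semicontinuity of $\TV$,
\[
\limsup_{n\to\infty}\|y_n-y_n^R\|_{BV}\le\|y-y^R\|_{BV},
\]
and the right-hand side tends to zero as $R\to\infty$. As $BV(\Omega)$ embeds continuously in $L^2(\Omega)$, we get $y_n\to y$ in $L^2$. Thus $x_n=y_n+Ax_n\to x$.
\end{proof}

Case (a) includes the median filter and trained networks with any Lipschitz constant, as well as discontinuous thresholding rules. Case (b) includes all contractions. In contrast, pointwise clipping to $[0,1]$ on $L^2(0,1)$ violates $(S)_+$, because it fixes every $x_n(t)=\frac12(1+\sin nt)$.

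\section{Denoiser driven iterative regularization}\label{sec:method}
\subsection{The method}
We omit the superscript $\delta$ when the data are fixed, and put $r_k:=\G(u_k)-v^\delta$ and $g_k:=\G'(u_k)^*r_k$. Fix positive constants $\gamma_0,\gamma_1,\nu_0,\nu_1$ and a \emph{schedule}, that is, a sequence $h_k\in(0,1]$ with $h_k\to0$. The parameters of \cite{BGJJ} are
\begin{equation}\label{eq:par}
\mu_k=\min\Big\{\frac{\gamma_0\|r_k\|^2}{\|g_k\|^2},\gamma_1\Big\},\qquad
\lambda_k=\min\Big\{\frac{\nu_0\|r_k\|^2}{\|u_k-D_{h_k}(u_k)\|^2},\nu_1\Big\}.
\end{equation}
We read a fraction with zero denominator as $+\infty$; the value chosen in that case does not affect the iterates. With $\alpha_k:=\lambda_kh_k$, the iteration \eqref{eq:DDIR} becomes
\begin{equation}\label{eq:it}
u_{k+1}=u_k-\mu_kg_k-\alpha_kAu_k ,
\end{equation}
and with $\gamma:=\min\{\gamma_0/B_\G^2,\gamma_1\}$ we have
\begin{equation}\label{eq:bounds}
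\gamma\le\mu_k\le\gamma_1,\qquad\mu_k\|g_k\|^2\le\gamma_0\|r_k\|^2,\qquad0\le\alpha_k\le\nu_1h_k .
\end{equation}
From now on we assume that $\tau>1$ and
\begin{equation}\label{eq:beta}
\gamma_0<2\beta,\qquad\text{where }\ \beta:=1-\zeta-\frac{1+\zeta}{\tau}.
\end{equation}

\begin{remark}
Sections~\ref{sec:method} and~\ref{sec:conv} use \eqref{eq:par} only through \eqref{eq:bounds}, so they apply to any weights $\lambda_k\in[0,\nu_1]$. This includes $\lambda_k\equiv\nu_1$. It also includes the variant in \cite[Algorithm 4.1]{BGJJ}, in which the denominator of $\lambda_k$ is not squared. The exact-data proof of \cite{BGJJ} uses that variant to bound the denoising term by $\nu_0\|r_k\|^2$. We need no such bound.
\end{remark}

\subsection{Quasi-monotonicity and finite termination}
Assumptions~\ref{ass:G} and~\ref{ass:D} are in force for the rest of this section. The next estimate replaces the monotonicity of the error.

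\begin{lemma}[Quasi-monotonicity]\label{lem:basic}
There are $c>0$ and $C_1\ge0$, independent of $\delta$, $v^\delta$, $\nu_0$, $\nu_1$ and the schedule, such that for $k<\kdp$, $u_k\in\B$ and $w\in S$,
\begin{align}
\|u_{k+1}-w\|^2&\le\|u_k-w\|^2-c\|r_k\|^2-2\alpha_k\ip{Au_k}{u_k-w}+C_1\alpha_k^2\label{eq:fine}\\
&\le\|u_k-w\|^2-c\|r_k\|^2+C_2\alpha_k,\label{eq:coarse}
\end{align}
where $C_2:=4\wp M+C_1\nu_1$. Moreover, $\|\G(u_k)-v\|\le2\|r_k\|$.
\end{lemma}
\begin{proof}
We have $\delta<\|r_k\|/\tau$, which gives the last claim. Together with \eqref{eq:TCC} it also gives
\begin{equation}\label{eq:descent}
\ip{g_k}{u_k-w}\ge\|r_k\|^2-\delta\|r_k\|-\zeta\|r_k\|(\|r_k\|+\delta)\ge\beta\|r_k\|^2 .
\end{equation}
Choose $\theta>0$ with $(1+\theta)\gamma_0<2\beta$. By Young's inequality and \eqref{eq:bounds},
\[
\|\mu_kg_k+\alpha_kAu_k\|^2\le(1+\theta)\gamma_0\mu_k\|r_k\|^2+(1+\theta^{-1})M^2\alpha_k^2 .
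\]
Expanding $\|u_{k+1}-w\|^2$ yields \eqref{eq:fine} with $c=\gamma(2\beta-(1+\theta)\gamma_0)$ and $C_1=(1+\theta^{-1})M^2$. Since $\|u_k-w\|\le2\wp$ and $\alpha_k\le\nu_1$, we obtain \eqref{eq:coarse}.
\end{proof}

A \emph{run} is the sequence of iterates up to and including the stopping index, for one pair $(\delta,v^\delta)$ satisfying \eqref{eq:model}. We call it \emph{confined} if it lies in $\B$. Some condition is needed to ensure this, since our assumptions say nothing outside $\B$.

\begin{lemma}[Confinement]\label{lem:conf}
Every run is confined if one of the following holds.
\begin{enumerate}
\item[(C1)] $D(\B)\subset\B$ and $\gamma_0\le2\beta(1-\nu_1)$.
\item[(C2)] $S=\{u^\dagger\}$, $\|u_0-u^\dagger\|<\wp$ and $\nu_1\le\nu_*$, for a threshold $\nu_*>0$ that is independent of $\delta$, $v^\delta$, $\nu_0$ and the schedule.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k<\kdp$ and $u_k\in\B$. Under (C1) we have $\alpha_k\le\nu_1<1$. With $\mu':=\mu_k/(1-\alpha_k)$,
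\[
u_{k+1}=(1-\alpha_k)(u_k-\mu'g_k)+\alpha_kDu_k .
\]
By \eqref{eq:descent} and \eqref{eq:bounds},
\[
\|u_k-\mu'g_k-u^\dagger\|^2\le\|u_k-u^\dagger\|^2-\mu'\Big(2\beta-\frac{\gamma_0}{1-\alpha_k}\Big)\|r_k\|^2\le\wp^2 .
\]
Thus $u_{k+1}$ is a convex combination of two points of $\B$.

For (C2), fix $\rho\in(\|u_0-u^\dagger\|,\wp)$. There is $\kappa>0$ such that
\[
\max\{\|\G(u)-v\|,\ \ip{Au}{u-u^\dagger}\}\ge\kappa\qquad\text{for all }u\in\B\text{ with }\|u-u^\dagger\|\ge\rho .
\]
Otherwise some such sequence $x_n$ has $\G(x_n)\to v$ and $\limsup\ip{Ax_n}{x_n-u^\dagger}\le0$. Then $x_n\wto u^\dagger$ by Lemma~\ref{lem:S} and $x_n\to u^\dagger$ by (D2), a contradiction. Choose $\nu_*$ so that $\nu_1\le\nu_*$ implies
\[
C_2\nu_1\le\min\{\wp^2-\rho^2,\ c\kappa^2/4\},\qquad C_1\nu_1\le2\kappa .
\]
If $\|u_k-u^\dagger\|\le\rho$, then $u_{k+1}\in\B$ by \eqref{eq:coarse}. Otherwise $\|r_k\|\ge\kappa/2$ or $\ip{Au_k}{u_k-u^\dagger}\ge\kappa$, and \eqref{eq:coarse} or \eqref{eq:fine}, respectively, gives $\|u_{k+1}-u^\dagger\|\le\|u_k-u^\dagger\|$.
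\end{proof}

\begin{remark}\label{rem:growth}
Criterion (C2) asks nothing more of the denoiser. As for (C1), if $\G$ is bounded and linear, then $\wp$ may be taken as large as we like. The inclusion $D(\B)\subset\B$ then holds for large $\wp$, whatever $u^\dagger$ is, as soon as
\begin{equation}\label{eq:growth}
\|Du\|\le q\|u\|+c_0\quad\text{for all }u\in U,\qquad\text{with }0\le q<1 .
\end{equation}
Contractions and denoisers with bounded range satisfy \eqref{eq:growth}. The parameters $\gamma_0=0.1$, $\nu_1=0.3$, $\tau=2$ of the deblurring experiments in \cite{BGJJ} satisfy the inequality in (C1).
\end{remark}

\begin{theorem}\label{thm:finite}
Every confined run terminates. If $h_k=O(1/k)$, then $\kdp=O(\delta^{-2})$ as $\delta\to0$.
\end{theorem}
\begin{proof}
Choose $K$ with $C_2\nu_1h_k\le c\tau^2\delta^2/2$ for all $k\ge K$. By \eqref{eq:coarse}, each step with $K\le k<\kdp$ lowers $\|u_k-u^\dagger\|^2$ by at least $c\tau^2\delta^2/2$. Hence $\kdp\le K+2\wp^2/(c\tau^2\delta^2)$. If $h_k=O(1/k)$, we can take $K=O(\delta^{-2})$.
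\end{proof}

\section{Convergence analysis}\label{sec:conv}
Assumptions~\ref{ass:G} and~\ref{ass:D} and condition \eqref{eq:beta} are in force up to and including Theorem~\ref{thm:select}.

\subsection{Convergence for exact data}
For exact data we need only the case of summable perturbations. The proof is the argument of Hanke, Neubauer and Scherzer \cite{HNS} with an error term.

\begin{lemma}\label{lem:exact}
Let $(u_k)\subset\B$ satisfy $u_{k+1}=u_k-\mu_kg_k+e_k$, where $r_k=\G(u_k)-v$, $g_k=\G'(u_k)^*r_k$, the steps $\mu_k$ obey \eqref{eq:bounds}, and $\sum_k\|e_k\|<\infty$. Then $u_k$ converges in norm to a point of $S$.
\end{lemma}
\begin{proof}
Put $z_k=u_k-u^\dagger$. Estimate \eqref{eq:descent} also holds with $\delta=0$, so
\[
\|z_{k+1}\|^2\le\|z_k\|^2-\gamma(2\beta-\gamma_0)\|r_k\|^2+2\wp\|e_k\|+\|e_k\|^2 .
\]
Hence $\|z_k\|$ converges and $\sum_k\|r_k\|^2<\infty$. Given $i<j$, let $m$ minimize $\|r_m\|$ over $i\le m\le j$. For $i\le k\le j$, \eqref{eq:TCC} gives
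\[
\|\G'(u_k)z_m\|\le(1+\zeta)(\|r_k\|+\|r_k-r_m\|)\le6\|r_k\| .
\]
For $l\in\{i,j\}$ it follows that
\begin{align*}
\|z_l-z_m\|^2&=\|z_l\|^2-\|z_m\|^2-2\ip{z_l-z_m}{z_m}\\
&\le\|z_l\|^2-\|z_m\|^2+2\sum_{k\ge i}\big(6\gamma_1\|r_k\|^2+\wp\|e_k\|\big).
\end{align*}
The right-hand side tends to zero as $i\to\infty$, uniformly in $j$. Thus $(u_k)$ is a Cauchy sequence, and its limit lies in $S$ because $r_k\to0$.
\end{proof}

\subsection{Stability}
Since $D$ may be discontinuous, the iterates need not depend continuously on the data. Compactness takes the place of continuity. Fix data $v^{\delta_n}$ with $\delta_n\to0$ whose runs are confined. Denote the quantities of the $n$th run by $u_k^n,r_k^n,\mu_k^n,\alpha_k^n$ and its stopping index by $k_n$. Put
\[
X_k:=\{u_k^n:\ n\text{ with }k_n\ge k\},\qquad X:=\bigcup_{k\ge0}X_k .
\]

\begin{lemma}\label{lem:fixedk}
Each $X_k$ is relatively compact.
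\end{lemma}
\begin{proof}
We have $X_0=\{u_0\}$. If $X_k$ is relatively compact, so is $A(X_k)$ by (D1). The data $v^{\delta_n}$ converge, $\G$ and $\G'$ are continuous on $\B$, and $\mu_k^n,\alpha_k^n$ are bounded. By \eqref{eq:it}, $X_{k+1}$ is relatively compact.
\end{proof}

The next theorem is the core of the paper. We choose iterates that are as far from compact as possible and go back a short time along their runs. The defect of compactness cannot have been larger then, whereas $(S)_+$ forces it to decrease. The quantity $\chi$ below is a variant of the Hausdorff measure of noncompactness, and the backward step is related to the energy method for asymptotic compactness in \cite{Ball}.

\begin{theorem}\label{thm:compact}
The set $X$ is relatively compact.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:fixedk} we may assume that $(k_n)$ is unbounded. Let $Y$ be the closed linear span of the countable set $X\cup\{u^\dagger\}$. Then $S_0:=S\cap Y$ is nonempty, closed, convex and separable. Define
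\[
\chi:=\inf_{F}\ \inf_{K\ge0}\ \sup\{\dist(x,F)^2:\ x\in X_k,\ k\ge K\},
\]
where $F$ ranges over the nonempty finite subsets of $S_0$. If $\chi=0$, then $X$ is totally bounded by Lemma~\ref{lem:fixedk}. We assume $\chi>0$ and derive a contradiction. Call a sequence $y_l=u_{i_l}^{n_l}$, with $i_l\le k_{n_l}$, \emph{late} if $i_l\to\infty$. As each run is finite, this forces $n_l\to\infty$.

\smallskip\noindent\textbf{Step 1: an upper bound for late sequences.}
Let $(y_l)$ be late, $y_l\wto y$ and $\pi=P_{S_0}y$. For $w\in S_0$,
\begin{equation}\label{eq:opial}
\lim_{l\to\infty}\big(\|y_l-w\|^2-\|y_l-\pi\|^2\big)=\|y-w\|^2-\|y-\pi\|^2\ge\|w-\pi\|^2 .
\end{equation}
Hence $\|y_l-\pi\|^2\le\dist(y_l,F)^2+o(1)$ for every finite $F\subset S_0$, and so
\begin{equation}\label{eq:upper}
\limsup_{l\to\infty}\|y_l-\pi\|^2\le\chi .
\end{equation}

\smallskip\noindent\textbf{Step 2: an extremal sequence.}
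Let $w_1,w_2,\dots$ be dense in $S_0$. Choose $x_l=u_{j_l}^{n_l}$ with $j_l\ge l$ and $\dist(x_l,\{w_1,\dots,w_l\})^2\ge\chi-1/l$. By density, $\liminf\|x_l-w\|^2\ge\chi$ for all $w\in S_0$. Pass to a subsequence with $x_l\wto x$ and put $p:=P_{S_0}x$. Using this bound at $p$, together with \eqref{eq:opial}, we get
\begin{equation}\label{eq:lower}
\liminf_{l\to\infty}\|x_l-w\|^2\ge\chi+\|w-p\|^2\qquad\text{for all }w\in S_0 .
\end{equation}
This remains true along further subsequences.

\smallskip\noindent\textbf{Step 3: the late weights do not vanish.}
By Lemma~\ref{lem:fixedk} and a diagonal argument, we may assume that for every $k$
\[
u_k^{n_l}\to\bar u_k,\qquad\mu_k^{n_l}\to\bar\mu_k,\qquad\alpha_k^{n_l}\to\bar\alpha_k,
\]
and that $\sum_{k<j_l}\alpha_k^{n_l}\to\Lambda\in[0,\infty]$. The numbers
\[
s_K:=\lim_{l\to\infty}\sum_{K\le k<j_l}\alpha_k^{n_l}=\Lambda-\sum_{k<K}\bar\alpha_k
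\]
decrease to some $s_*\in[0,\infty]$. Suppose that $s_*=0$. Then $\sum_k\bar\alpha_k<\infty$. Passing to the limit in \eqref{eq:it} and \eqref{eq:bounds} shows that $(\bar u_k)$ satisfies the hypotheses of Lemma~\ref{lem:exact} with $\|e_k\|\le M\bar\alpha_k$. Hence $\bar u_k\to w$ for some $w\in S_0$. By \eqref{eq:lower} and \eqref{eq:coarse},
\[
\chi\le\liminf_{l\to\infty}\|x_l-w\|^2\le\|\bar u_K-w\|^2+C_2s_K\qquad\text{for every }K .
\]
Letting $K\to\infty$ contradicts $\chi>0$. Therefore $s_*>0$.

\smallskip\noindent\textbf{Step 4: a window of small weight.}
Fix $s\in(0,s_*)$. In this step $u_k,r_k,\alpha_k$ refer to the run $n_l$. For large $l$, let $i_l$ be the largest $i<j_l$ with $\sum_{i\le k<j_l}\alpha_k\ge s$, and let $W_l:=\{i_l,\dots,j_l-1\}$. Since $s_K>s$ for all $K$, we have $i_l\to\infty$. Since $\alpha_k\le\nu_1h_k\to0$, it follows that
\[
\sum_{k\in W_l}\alpha_k\to s,\qquad\sum_{k\in W_l}\alpha_k^2\to0 .
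\]
Take a subsequence, depending on $s$, along which $u_{i_l}\wto y$, and put $\pi=P_{S_0}y$. Summing \eqref{eq:fine} over $W_l$ with $w=\pi$ gives
\[
\sum_{k\in W_l}\big(c\|r_k\|^2+2\alpha_k\ip{Au_k}{u_k-p}\big)\le\|u_{i_l}-\pi\|^2-\|x_l-\pi\|^2+2sM\|\pi-p\|+o(1).
\]
By \eqref{eq:upper} and \eqref{eq:lower}, the upper limit of the right-hand side is at most
\[
2sM\|\pi-p\|-\|\pi-p\|^2\le s^2M^2 .
\]
Drop the nonnegative terms with $\alpha_k=0$ and divide by $\sum_{W_l}\alpha_k$. For arbitrarily large $l$ we find an index $k\in W_l$ with $\alpha_k>0$ and
\begin{equation}\label{eq:good}
\frac{c\|r_k\|^2}{\alpha_k}+2\ip{Au_k}{u_k-p}\le(M^2+1)s .
\end{equation}

\smallskip\noindent\textbf{Step 5: the contradiction.}
Apply Step 4 with $s=1/N$ for all large integers $N$. Choose $l=l(N)\ge N$ so large that $i_l\ge N$ and $\sum_{W_l}\alpha_k\le2/N$, and let $y_N$ be the iterate in \eqref{eq:good}. The sequence $(y_N)$ is late, and \eqref{eq:good} gives
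\begin{equation}\label{eq:Splus}
\limsup_{N\to\infty}\ip{Ay_N}{y_N-p}\le0 .
\end{equation}
It also gives $c\|r_k\|^2\le\nu_1h_k(M^2+1+4\wp M)$ at the selected index, so $\G(y_N)\to v$. Moreover, by \eqref{eq:coarse},
\begin{equation}\label{eq:link}
\|x_{l(N)}-w\|^2\le\|y_N-w\|^2+2C_2/N\qquad\text{for all }w\in S .
\end{equation}
Pass to a subsequence with $y_N\wto y'$. Then $y'\in S_0$ by Lemma~\ref{lem:S}. Combining \eqref{eq:lower} and \eqref{eq:link} at $w=y'$ with \eqref{eq:upper} gives $\chi+\|y'-p\|^2\le\chi$, so $y'=p$. Now \eqref{eq:Splus} and (D2) yield $y_N\to p$. By \eqref{eq:link}, $x_{l(N)}\to p$, which contradicts \eqref{eq:lower}.
\end{proof}

\subsection{Convergence for noisy data}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:G} and~\ref{ass:D} and condition \eqref{eq:beta} hold, and let $(h_k)$ be any schedule. Assume \emph{(C1)} or \emph{(C2)} or, more generally, that all runs are confined. Then \DDIR\ terminates for every $\delta>0$, and the following hold.
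\begin{enumerate}
\item[(i)] If $\delta_n\to0$ and $\|v^{\delta_n}-v\|\le\delta_n$, every subsequence of $(u^{\delta_n}_{\kdp})$ has a further subsequence converging in norm to a solution of $\G(u)=v$. Consequently,
\[
\lim_{\delta\to0}\ \sup_{\|v^\delta-v\|\le\delta}\dist(u_{\kdp}^\delta,S)=0 .
\]
\item[(ii)] If $u^\dagger$ is the only solution in $\B$, then
\begin{equation}\label{eq:conv}
\lim_{\delta\to0}\ \sup_{\|v^\delta-v\|\le\delta}\|u_{\kdp}^\delta-u^\dagger\|=0 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Termination follows from Lemma~\ref{lem:conf} and Theorem~\ref{thm:finite}. By Theorem~\ref{thm:compact}, the outputs $u^{\delta_n}_{\kdp}$ lie in a compact subset of $\B$. They satisfy $\|\G(u^{\delta_n}_{\kdp})-v\|\le(\tau+1)\delta_n$, so all their cluster points belong to $S$. The uniform statements follow because the sequence of data was arbitrary.
\end{proof}

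\begin{remark}[Comparison with \cite{BGJJ}]
Theorem~\ref{thm:main}(ii) contains \cite[Theorem 4.7]{BGJJ}. Under the hypotheses of that theorem, Assumption~\ref{ass:D} holds by Proposition~\ref{prop:ex}(b), and $S=\{u^\dagger\}$ because $D$ has only one fixed point. The parameter condition \cite[(3.6)]{BGJJ} implies $\gamma_0<\beta$. Finally, \cite[Lemma 3.4]{BGJJ} states that $\|u_k^\delta-u^\dagger\|$ is then nonincreasing up to $\kdp$, so all runs are confined.
\end{remark}

\begin{remark}[Subsequences are needed in (i)]
Let $U=\mathbb R\times\mathbb C$, $\G(s,y)=\sigma s$, $v^\delta=v=0$, $A(s,y)=-(1,\mathrm iy)$ and $h_k=1/(k+1)$. With $\alpha_k=\nu_1h_k$, consider
\[
s_{k+1}=(1-\gamma_1\sigma^2)s_k+\alpha_k,\qquad y_{k+1}=(1+\mathrm i\alpha_k)y_k .
\]
Since $\sum\alpha_k^2<\infty$, we can choose $y_0\ne0$ so that $|y_k|$ increases to a limit at most $1$. Let $\sigma>0$ be small and $s_0>\alpha_0/(\gamma_1\sigma^2)$. Then $s_k>\alpha_k/(\gamma_1\sigma^2)$ for all $k$, and $s_k$ decreases strictly to zero. This lower bound shows that \eqref{eq:par} gives $\mu_k=\gamma_1$ and $\lambda_k=\nu_1$, so the recursion is \DDIR. Every $k$ is the stopping index for some $\delta$. As $\sum\alpha_k=\infty$, the outputs are bounded and accumulate at a whole circle of solutions.
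\end{remark}

\subsection{Identification of the limit and convergence rates}
When the solution is not unique, one would like the denoiser to choose among the solutions. Define
\[
Z:=\{p\in S:\ \ip{Ap}{w-p}\ge0\ \text{ for all }w\in S\},
\]
which is the fixed point set of $P_S\circ D$ on $S$. If $D$ is nonexpansive, $Z$ is nonempty, closed and convex by the Browder--G\"ohde--Kirk theorem \cite{BC}. If $D$ is a contraction, $Z$ is a single point. If $A$ is the gradient of a convex functional, as for proximal denoisers, $Z$ consists of the minimizers of that functional over $S$. For points in the interior of $\B$ the inequality reads $Ap\perp\ker\G'(u^\dagger)$, which is the limiting problem found in \cite{OH} for linear equilibrium methods.

\begin{theorem}\label{thm:select}
In the setting of Theorem~\ref{thm:main}(i), let $D$ be nonexpansive on $\B$ and suppose that $\sum_{k<k_n}\alpha_k^n\to\infty$. Then $\dist(u^{\delta_n}_{\kdp},Z)\to0$.
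\end{theorem}
\begin{proof}
The function $\psi(u):=\ip{Au}{u-P_Zu}$ is continuous on $\B$. For $u\in S$ and $p=P_Zu$, \eqref{eq:coco} gives
\[
\psi(u)\ge\tfrac12\|Au-Ap\|^2+\ip{Ap}{u-p},
\]
and both terms are nonnegative. If both vanish, then $\ip{Au}{w-u}=\ip{Ap}{w-p}\ge0$ for all $w\in S$, so $u\in Z$. Thus $\psi>0$ on $S\setminus Z$.

Fix $\varepsilon>0$. By Theorem~\ref{thm:compact} there is $\kappa>0$ with $\max\{\psi(u),\|\G(u)-v\|\}\ge\kappa$ for all $u\in\overline X$ with $\dist(u,Z)\ge\varepsilon$. Choose $K$ such that, for $k\ge K$,
\[
C_1\nu_1h_k\le\kappa,\qquad(C_2+\kappa)\nu_1h_k\le c\kappa^2/4,\qquad C_2\nu_1h_k\le\varepsilon^2 .
\]
Put $d_k=\dist(u_k^n,Z)$ and apply Lemma~\ref{lem:basic} with $w=P_Zu_k^n$, for $K\le k<k_n$. If $d_k\ge\varepsilon$, then $d_{k+1}^2\le d_k^2-\kappa\alpha_k^n$; this follows from \eqref{eq:fine} when $\psi(u_k^n)\ge\kappa$ and from \eqref{eq:coarse} otherwise. If $d_k<\varepsilon$, then $d_{k+1}^2\le2\varepsilon^2$. By induction,
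\[
d_{k_n}^2\le\max\Big\{2\varepsilon^2,\ 4\wp^2-\kappa\sum_{K\le k<k_n}\alpha_k^n\Big\}.
\]
The sum tends to infinity, so $d_{k_n}^2\le2\varepsilon^2$ for large $n$.
\end{proof}

The accumulated weight can be read off during the computation. For $\lambda_k\equiv\nu_1$ it diverges whenever $\sum h_k=\infty$ and $k_n\to\infty$.

For linear problems we also obtain a rate when the outputs of the denoiser are smooth. The exponent is the optimal one for the source set in question \cite{EHN}.

\begin{proposition}\label{prop:rate}
Let $\G=G$ be bounded and linear, $T=G^*G$, $\gamma_1\|G\|^2+\nu_1\le1$ and $h_k=O(1/k)$. Suppose that, for some $0<p<\frac12$ and $R>0$, the elements $u_0-u^\dagger$ and $Du-u^\dagger$, $u\in U$, all belong to $\{T^p\omega:\|\omega\|\le R\}$. Then, as $\delta\to0$,
\[
\kdp=O\big(\delta^{-2/(2p+1)}\big),\qquad\|u_{\kdp}^\delta-u^\dagger\|=O\big(\delta^{2p/(2p+1)}\big).
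\]
\end{proposition}
\begin{proof}
Fix a run and put $m_k(t)=1-\alpha_k-\mu_kt$. On $[0,\|G\|^2]$ we have $0\le m_k(t)\le\min\{1-\alpha_k,1-\gamma t\}$. Write $u_0-u^\dagger=T^p\omega_0$ and $Du_k-u^\dagger=T^p\omega_k'$ with $\|\omega_0\|,\|\omega_k'\|\le R$. By \eqref{eq:it},
\[
u_k-u^\dagger=T^p\omega_k+\varphi_k(T)G^*\eta,
\]
where $\omega_{k+1}=m_k(T)\omega_k+\alpha_k\omega_k'$, $\varphi_0=0$ and $\varphi_{k+1}=m_k\varphi_k+\mu_k$. Induction gives $\|\omega_k\|\le R$, $0\le\varphi_k\le\gamma_1k$ and $t\varphi_k(t)\le1$. With $p'=p+\frac12<1$, spectral calculus then yields
\begin{equation}\label{eq:noise}
\|\varphi_k(T)G^*\eta\|\le\delta\sqrt{\gamma_1k},\qquad\big|\,\|r_k\|-\|T^{p'}\omega_k\|\,\big|\le\delta .
\end{equation}
Unroll the recursion for $\omega_k$ from the index $k'=\lfloor k/2\rfloor$ and use $t^{p'}(1-\gamma t)^j\le(\gamma(j+1))^{-p'}$. For $k\ge1$ this gives
\[
\|T^{p'}\omega_k\|\le R\gamma^{-p'}\Big((k-k'+1)^{-p'}+\sum_{j=k'}^{k-1}\nu_1h_j(k-j)^{-p'}\Big)\le Ck^{-p'},
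\]
with $C$ independent of the run. Hence $(\tau-1)\delta\le Ck^{-p'}$ for $1\le k<\kdp$, which bounds $\kdp$. At $k=\kdp$ we have $\|T^{p'}\omega_k\|\le(\tau+1)\delta$, and the interpolation inequality gives
\[
\|T^p\omega_k\|\le R^{1/(2p+1)}\big((\tau+1)\delta\big)^{2p/(2p+1)} .
\]
The first estimate in \eqref{eq:noise} completes the proof.
\end{proof}

\section{Necessity of the condition and discussion}\label{sec:sharp}
Condition $(S)_+$ is not necessary for each single denoiser: $D=I$ violates it in infinite dimensions and gives the Landweber iteration. We show that it becomes necessary once convergence has to survive a small bias. In this section the parameters are exactly those of \eqref{eq:par}, and $D+b$ denotes the denoiser $u\mapsto Du+b$.

\begin{theorem}\label{thm:iff}
Let $U$ be separable, let $D:U\to U$ be nonexpansive and satisfy \eqref{eq:growth}, and let $\gamma_0\le2(1-1/\tau)(1-\nu_1)$. The following are equivalent.
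\begin{enumerate}
\item[(i)] $I-D$ satisfies $(S)_+$ on $U$.
\item[(ii)] \DDIR\ with the denoiser $D+b$ satisfies \eqref{eq:conv} for all $b,u_0,u^\dagger\in U$, all injective bounded linear forward operators, and all schedules.
\item[(iii)] For some $\varepsilon>0$, \DDIR\ with the denoiser $D+b$ satisfies \eqref{eq:conv} whenever $\|b\|\le\varepsilon$, $\|u_0-u^\dagger\|\le\varepsilon$, the forward operator $G:U\to U$ is linear, compact and injective, and $h_k=1/(k+k_0)$ for some integer $k_0\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Adding $b$ preserves $(S)_+$ and \eqref{eq:growth}. Hence (i) implies (ii) by Remark~\ref{rem:growth} and Theorem~\ref{thm:main}. Clearly (ii) implies (iii). We assume that (i) fails, fix $\varepsilon>0$, and construct a counterexample to (iii).

\smallskip\noindent\textbf{Step 1: directions that are hardly damped.}
There is a sequence $x_n\wto x$ with $\|x_n-x\|\to\rho>0$ and $\limsup\ip{Ax_n}{x_n-x}\le0$. Take $u^\dagger=x$. After a translation, which preserves \eqref{eq:growth} with a new $c_0$, we may assume that $u^\dagger=0$. We use the data $v^\delta=v=0$.

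Put $\tilde Au:=Au-A(0)$ and, for unit vectors $z$, $\phi_z(t):=\ip{\tilde A(tz)}{z}$. By \eqref{eq:coco}, $\tilde A$ and $\phi_z$ are $2$-Lipschitz, $\phi_z$ is nondecreasing with $\phi_z(0)=0$, and
\begin{equation}\label{eq:phi}
\|\tilde A(tz)\|^2\le2t\phi_z(t).
\end{equation}
For every finite-dimensional subspace $E$,
\begin{equation}\label{eq:flat}
\inf\{\phi_z(\rho):\ z\perp E,\ \|z\|=1\}=0 .
\end{equation}
Indeed, let $z_n$ be the normalized projection of $x_n$ onto $E^\perp$. Then $\|\rho z_n-x_n\|\to0$, so $0\le\rho\,\phi_{z_n}(\rho)=\ip{Ax_n}{x_n}+o(1)$.

\smallskip\noindent\textbf{Step 2: a recursion with fixed weights.}
Choose $b_0\ne A(0)$ with $\|b_0\|\le\varepsilon/2$, and write $b_0-A(0)=af$ with $a>0$ and $\|f\|=1$. Put
\[
s_0=\min\{\varepsilon,a/8\},\qquad R=\frac{c_0+\varepsilon}{1-q},\qquad L=\tfrac32a+2R .
\]
Fix $\sigma>0$ with $\gamma_1\sigma^2\le\min\{\frac12,\gamma_0,\nu_0\nu_1/(16\gamma_1)\}$. Let $\alpha_k=\nu_1h_k=\nu_1/(k+k_0)$, with $k_0$ so large that
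\begin{equation}\label{eq:small}
L\alpha_0\le\gamma_1\sigma^2s_0 .
\end{equation}
In particular $\alpha_k\le1/24$. Call a pair $(G,d)$ \emph{admissible} if $G$ is self-adjoint, $0\le G\le\sigma I$, $Gf=\sigma f$, $d-af\perp f$ and $\|d-af\|\le\frac12\min\{\varepsilon,a\}$. Then $b:=d+A(0)$ satisfies $\|b\|\le\varepsilon$. The \emph{orbit} of the pair is defined by $u_0=s_0f$ and
\begin{equation}\label{eq:orbit}
u_{k+1}=u_k-\gamma_1G^2u_k+\alpha_k(d-\tilde Au_k)=\big((1-\alpha_k)I-\gamma_1G^2\big)u_k+\alpha_k(Du_k+b).
\end{equation}
Orbits have the following four properties.

(P1) The linear operator on the right of \eqref{eq:orbit} has norm at most $1-\alpha_k$. By \eqref{eq:growth} and induction, $\|u_k\|\le R$, and hence $\|d-\tilde Au_k\|\le L$.

(P2) For the same reason, each step is a nonexpansive map of $u_k$. Let $(G',d')$ be another admissible pair, with orbit $(u_k')$, and let $G'=G$ on a $G$-invariant subspace containing $u_0,\dots,u_N$. Then for $k\le N$,
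\[
\|u_k'-u_k\|\le N\|d'-d\|,\qquad\|G'u_k'-Gu_k\|\le\sigma N\|d'-d\| .
\]

(P3) Let $\Pi$ be an orthogonal projection commuting with $G$, and let $G\ge\kappa I$ on its range, with $\kappa>0$. Then $\|\Pi u_k\|\le\omega_k(\kappa)$, where $\omega_0=s_0$ and $\omega_{k+1}=(1-\gamma_1\kappa^2)\omega_k+L\alpha_k$. The sequence $\omega_k(\kappa)$ tends to zero and does not depend on the pair.

(P4) If $\|\tilde Au_k\|\le a/2$ for all $k$, then $Gu_k\ne0$ for all $k$, and the orbit is the \DDIR\ sequence for $G$ and $D+b$. To see this, note that $s_k:=\ip{u_k}{f}$ satisfies
\[
s_{k+1}\ge(1-\gamma_1\sigma^2)s_k+a\alpha_k/2 .
\]
Since $\alpha_k$ decreases, \eqref{eq:small} and induction give $s_k\ge a\alpha_k/(2\gamma_1\sigma^2)$. Hence $\|Gu_k\|\ge a\nu_1h_k/(2\gamma_1\sigma)$. On the other hand, $\|u_k-Du_k-b\|=\|d-\tilde Au_k\|\le2a$. By the choice of $\sigma$, \eqref{eq:par} gives $\mu_k=\gamma_1$ and $\lambda_k=\nu_1$.

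\smallskip\noindent\textbf{Step 3: adding one excursion at a time.}
Let $e_1,e_2,\dots$ be dense in $U$. We construct admissible pairs $(G_m,d_m)$ with orbits $(u_k^{(m)})$, and increasing finite-dimensional subspaces $E_m$, such that:
\begin{enumerate}
\item[(a)] $E_m$ contains $f,d_m,e_1,\dots,e_m$ and is $G_m$-invariant, $G_m=2^{-m}\sigma I$ on $E_m^\perp$, and $G_m\ge\kappa_mI$ for some $\kappa_m>0$;
\item[(b)] $\|\tilde Au_k^{(m)}\|<a/2$ for all $k$;
\item[(c)] if $m\ge1$, there are $j_m\ge1$ and $\delta_m\in(0,1/m)$ with
\[
\|u_{j_m}^{(m)}\|>\rho/2,\qquad\|G_mu_{j_m}^{(m)}\|<\tau\delta_m<\min_{k<j_m}\|G_mu_k^{(m)}\| .
\]
\end{enumerate}
Start with $G_0=\sigma I$, $d_0=af$, $E_0=\operatorname{span}\{f\}$ and $j_0=1$. By (P3) and \eqref{eq:small}, $\|u_k^{(0)}\|\le s_0$, so (b) holds. Fix $\theta>0$ with $\sqrt{2R\theta}+\theta<a/2$.

Given stage $m$, put $\kappa=\min\{\kappa_m,2^{-m-1}\sigma\}$. Choose $N_m\ge\max\{m,j_m\}$ with $\omega_k(\kappa)\le\theta/4$ for all $k\ge N_m$. Let $E$ be the span of $E_m$, $e_{m+1}$ and $u_0^{(m)},\dots,u_{N_m}^{(m)}$. It is $G_m$-invariant by (a). By (P2), there is $\varepsilon_m>0$ with the following property:
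\begin{enumerate}
\item[$(*)$] if $(G',d')$ is admissible, $G'=G_m$ on $E$ and $\|d'-d_m\|\le\varepsilon_m$, then $G'$ and its orbit satisfy (b) for $k\le N_m$, and also (c) with the same $j_m$ and $\delta_m$.
\end{enumerate}
Choose $\xi>0$ with
\begin{equation}\label{eq:xi}
N_m\xi\le\theta/2,\qquad\xi\le2^{-m-2}\min\{\varepsilon,a,\varepsilon_0,\dots,\varepsilon_m\}.
\end{equation}
By \eqref{eq:flat} there is a unit vector $z\perp E$ with $\phi_z(\rho)<\xi$. Put $d_{m+1}=d_m+\xi z$ and $E_{m+1}=E\oplus\operatorname{span}\{z\}$. For $0\le\sigma'\le2^{-m-1}\sigma$, define $H_{\sigma'}$ to be $G_m$ on $E$, multiplication by $\sigma'$ on $\operatorname{span}\{z\}$, and $2^{-m-1}\sigma I$ on $E_{m+1}^\perp$. The pair $(H_{\sigma'},d_{m+1})$ is admissible.

Write its orbit as $u_k=y_k+t_kz$ with $y_k\perp z$. Then $\|y_k\|\le\omega_k(\kappa)$ by (P3), and
\begin{equation}\label{eq:t}
t_{k+1}=(1-\gamma_1\sigma'^2)t_k+\alpha_k\big(\xi_k-\phi_z(t_k)\big),\qquad|\xi_k-\xi|\le2\|y_k\| .
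\end{equation}
We verify (b) for every $\sigma'$. For $k\le N_m$ it follows from $(*)$. For $k\ge N_m$ we have $|\xi_k|\le\theta$. The closed interval $J=\{t:|\phi_z(t)|\le\theta\}$ contains $0$. It also contains $t_{N_m}$, because $|t_{N_m}|\le N_m\xi\le\theta/2$ by (P2). For $k\ge N_m$, the map
\[
t\mapsto(1-\gamma_1\sigma'^2)t+\alpha_k\big(\xi_k-\phi_z(t)\big)
\]
is nondecreasing. It does not increase the right endpoint of $J$, where $\phi_z=\theta$, and it does not decrease the left endpoint, where $\phi_z=-\theta$. (The endpoints are finite by \eqref{eq:growth}.) Hence $t_k\in J$ for all $k\ge N_m$. By \eqref{eq:phi} and (P1),
\[
\|\tilde Au_k\|\le\sqrt{2R\theta}+2\|y_k\|<a/2\qquad\text{for }k\ge N_m .
\]

To obtain (c), first take $\sigma'=0$. Since $\xi_k\to\xi>\phi_z(\rho)$, \eqref{eq:t} shows that for large $k$,
\[
t_k\le\rho\quad\text{implies}\quad t_{k+1}\ge t_k+\tfrac12\alpha_k\big(\xi-\phi_z(\rho)\big).
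\]
As $\sum\alpha_k=\infty$ and $|t_{k+1}-t_k|\le L\alpha_k\to0$, it follows that $\liminf t_k\ge\rho$. The residuals $\|H_0u_k\|\le\sigma\|y_k\|$ tend to zero, and they are positive by (P4). They therefore attain a new strict minimum at infinitely many indices. A sufficiently large such index $j_{m+1}$ and a suitable $\delta_{m+1}$ give (c) for $H_0$. These finitely many strict inequalities persist for small $\sigma'>0$. Fix such a $\sigma'$ and set $G_{m+1}=H_{\sigma'}$. Then (a)--(c) hold at stage $m+1$.

\smallskip\noindent\textbf{Step 4: passage to the limit.}
We have $\|G_{m+1}-G_m\|\le2^{-m}\sigma$, and $G_m-2^{-m}\sigma I$ has finite rank. Hence $G_m$ converges in norm to a compact self-adjoint operator $G$. It agrees with $G_m$ on $E_m$, so its range contains every $E_m$ and is dense. Thus $G$ is injective. By \eqref{eq:xi}, $d_m\to d$ with $\|d-d_m\|\le\varepsilon_m$ for all $m$, and $(G,d)$ is admissible.

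The operator $G$ agrees with $G_m$ on the space $E$ of stage $m$, so $(*)$ applies to $(G,d)$ at every stage. Since $N_m\to\infty$, its orbit satisfies the hypothesis of (P4) and is the \DDIR\ sequence for $G$ and $D+b$. At the noise level $\delta_m$ the method stops at $j_m$, at distance more than $\rho/2$ from $u^\dagger$. As $\delta_m\to0$, $\|b\|\le\varepsilon$ and $\|u_0-u^\dagger\|\le\varepsilon$, statement (iii) fails.
\end{proof}

The error $\rho/2$ in this construction does not depend on the size of the bias or on the quality of the initial guess. The theorem applies, for example, to clipping on $L^2(0,1)$, which is firmly nonexpansive and has bounded range. So (D2) cannot be replaced in Theorem~\ref{thm:main} by nonexpansiveness, or even by firm nonexpansiveness. On the other hand, Proposition~\ref{prop:ex} admits denoisers with arbitrarily large Lipschitz constants.

\section{Conclusion}\label{sec:concl}
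We have shown that \DDIR\ converges without contractivity of the denoiser and without the solution being one of its fixed points. Apart from confinement and a mild boundedness condition, it suffices that the denoising residual satisfies $(S)_+$. For nonexpansive denoisers with the growth bound \eqref{eq:growth}, this condition is also necessary for convergence that is robust to small biases.

Several questions remain. The threshold in (C2) comes from a compactness argument and is not explicit. Our rate is limited to linear problems. We have not determined when the adaptive weights \eqref{eq:par} have a divergent sum, as Theorem~\ref{thm:select} requires. It would also be useful to extend the compactness argument to accelerated iterations and to stopping rules that do not use $\delta$.

\begin{thebibliography}{99}\small
\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
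\bibitem{ABOS} A. Aspri, S. Banert, O. \"Oktem, and O. Scherzer, A data-driven iteratively regularized Landweber iteration, \emph{Numer. Funct. Anal. Optim.}, 41 (2020); arXiv:1812.00272.
\bibitem{AS} A. Aspri and O. Scherzer, Analysis of generalized iteratively regularized Landweber iterations driven by data, arXiv:2312.03337, 2023.
\bibitem{BGJJ} H. Bajpai, A. K. Giri, T. Jahn, and A. Jha, On the convergence of an adaptive denoiser driven iterative regularization with early stopping, arXiv:2604.20360, 2026.
\bibitem{BMG} H. Bajpai, G. Mittal, and A. K. Giri, On the convergence of iterative regularization method assisted by the graph Laplacian with early stopping, arXiv:2506.23483, 2025.
\bibitem{Ball} J. M. Ball, Global attractors for damped semilinear wave equations, \emph{Discrete Contin. Dyn. Syst.}, 10 (2004), 31--52.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
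\bibitem{Bro} F. E. Browder, Fixed point theory and nonlinear problems, \emph{Bull. Amer. Math. Soc. (N.S.)}, 9 (1983), 1--39.
\bibitem{CEM} R. Cohen, M. Elad, and P. Milanfar, Regularization by denoising via fixed-point projection (RED-PRO), \emph{SIAM J. Imaging Sci.}, 14 (2021), 1374--1406.
\bibitem{EH} A. Ebner and M. Haltmeier, Plug-and-play image reconstruction is a convergent regularization method, \emph{IEEE Trans. Image Process.}, 33 (2024), 1476--1486.
\bibitem{EHN} H. W. Engl, M. Hanke, and A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, 1996.
\bibitem{GH} A. Gibali and M. Haltmeier, Superiorized regularization of inverse problems, arXiv:2310.09431, 2023.
\bibitem{HNS} M. Hanke, A. Neubauer, and O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, \emph{Numer. Math.}, 72 (1995), 21--37.
\bibitem{HMSS} A. Hauptmann, S. Mukherjee, C.-B. Sch\"onlieb, and F. Sherry, Convergent regularization in inverse problems and linear plug-and-play denoisers, \emph{Found. Comput. Math.}, 25 (2025).
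\bibitem{Mou} A. Moudafi, Viscosity approximation methods for fixed-points problems, \emph{J. Math. Anal. Appl.}, 241 (2000), 46--55.
\bibitem{OH} D. Obmann and M. Haltmeier, Convergence analysis of equilibrium methods for inverse problems, arXiv:2306.01421v1, 2023 (later version with G. Hwang).
\bibitem{RS} E. T. Reehorst and P. Schniter, Regularization by denoising: clarifications and new interpretations, \emph{IEEE Trans. Comput. Imaging}, 5 (2019), 52--67.
\bibitem{RiSh} F. Rindler and G. Shaw, Strictly continuous extension of functionals with linear growth to the space BV, arXiv:1312.4554, 2013.
\bibitem{REM} Y. Romano, M. Elad, and P. Milanfar, The little engine that could: regularization by denoising (RED), \emph{SIAM J. Imaging Sci.}, 10 (2017), 1804--1844.
\bibitem{Sch} O. Scherzer, A modified Landweber iteration for solving parameter estimation problems, \emph{Appl. Math. Optim.}, 38 (1998), 45--68.
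\bibitem{VBW} S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, Plug-and-play priors for model based reconstruction, in \emph{Proc. IEEE GlobalSIP}, 2013, 945--948.
\bibitem{Yam} I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, Elsevier, 2001, 473--504.
\bibitem{ZDZZW} S. Zhang, K. Deng, X. Zhou, Y. Zeng, and H. Wang, Data-driven imaging as fixed-point feasibility problem: a unified projected Landweber method with convergence guarantees, arXiv:2612.00861, 2026.
\end{thebibliography}

\end{document}
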